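# Regression from a β-mixing Sequence: The Exact Minimax Constant over Sobolev Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic minimax risk, constant included, of Sobolev regression on $[0,1]^d$ when the data form a stationary sequence with $\beta_k\le\bar\beta_0\exp(-\bar\beta_1k)$. The noise is bounded, the smoothness is an integer $s>d/2$, and the covariates have a fixed continuous positive density. We show that $n$ such observations are worth $n/\kappa$ independent ones, where $\kappa$ is the largest weighted mean multiplicity of a covariate value that the mixing condition allows. For the uniform design we compute $\kappa$ in an explicit range of the parameters. This range includes $\bar\beta_0=1$, where $\kappa=\coth(\bar\beta_1/2)$. Over all designs, $\kappa$ is unbounded. A hold-out estimate attains the constant without knowing the parameters of the problem. Regularized least squares, with the best coefficient of the usual order, misses it by an explicit factor that does not depend on the mixing rate.

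*Keywords:* Regularized Least-Squares Regression, Absolute Regularity, Minimax Lower Bound, Pinsker's Constant

## 1. Introduction

The aim of this work is to find how much accuracy is lost when a regression function is learned from an exponentially β-mixing sequence. Farahmand and Szepesvári [1] considered penalties $J$ whose balls have metric entropy of order $u^{-2\alpha}$. They proved that, with high probability, the error of regularized least squares is at most of order

$$[J^2(m)]^{\frac{\alpha}{1+\alpha}}\,n^{-\frac1{1+\alpha}}\,(\log n/\bar\beta_1)^3 ,$$

where $m$ is the regression function and $\bar\beta_1$ is the mixing exponent. They asked how far the dependence on the mixing rate is from optimal, and whether model selection can attain the minimax rate. For their main example, the Sobolev space, we answer both questions at the level of the exact asymptotic constant.

Rates under mixing have been studied extensively. Adaptive regression estimates were given by Baraud et al. [2] and Asin and Johannes [3]; see also Caron Parte et al. [4]. Lerasle [5] proved sharp oracle inequalities for density estimation. Deb and Mukherjee [6] allow long-range dependence. Ziemann et al. [7] bound the leading term of the error by a noise level specific to the process. For linear regression with Markovian data, Bresler et al. [8] showed that the minimax risk can grow in proportion to the mixing time. These works do not identify a minimax constant.

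For independent data the constant goes back to Pinsker [9], Nussbaum [10], and Golubev and Nussbaum [11]. Speckman [12] found the minimax linear smoother, and Carter et al. [13] compared it with the smoothing spline. Under dependence, sums of mixing coefficients bound the variance of linear estimates [14], and suitable conditions on joint densities remove the effect of dependence to first order [15]. We know of no exact minimax constant for a class of processes defined by a bound on the mixing coefficients.

We now formulate the problem. The sample $(X_1,Y_1),\dots,(X_n,Y_n)$ comes from a stationary process with values in $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^d$. The law $\mu$ of $X_i$ has a continuous positive density $\rho$, and $m(x)=\mathbb E[Y_i|X_i=x]$. The loss is $\mathcal L(m,\hat m)=\|\hat m-m\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. For an integer $s>d/2$, put

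$$J^2(f)=\int_{\mathcal X}\big(f^2+|\nabla^sf|^2\big)\,dx,\qquad \alpha=\frac d{2s}\in(0,1),$$

where $\nabla^sf$ is the array of all $d^s$ derivatives of order $s$. The estimate of [1] is a truncation of

$$\tilde m_n=\operatorname*{argmin}_f\Big\{\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+\lambda_nJ^2(f)\Big\}.\tag{1}$$

Our main result, Theorem 4, concerns the expected loss when $J(m)\le R$, $|Y_i-m(X_i)|\le\sigma$, and $\rho$ is fixed. It shows that the minimax risk is asymptotically that of $n/\kappa$ independent observations, where

$$\kappa=\max\ \frac{\mathbb E\big[\rho(X_0)^{\alpha-1}\,\#\{k\in\mathbb Z:X_k=X_0\}\big]}{\mathbb E\big[\rho(X_0)^{\alpha-1}\big]}$$

and the maximum is over covariate processes that satisfy the mixing condition. The theorem also gives an adaptive estimate and the exact worst-case risk of (1) for $\lambda_n$ of order $n^{-1/(1+\alpha)}$. Theorem 3 evaluates or bounds $\kappa$. For the uniform design and $\bar\beta_0=1$, dependence multiplies the asymptotic minimax risk by exactly $\coth(\bar\beta_1/2)^{1/(1+\alpha)}$.

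The usual lower-bound construction, which repeats independent observations, does not give this constant, because the repeats can be discarded. We instead make the mean response of a group of repeats proportional to the size of the group. This is related to the least favourable perturbations of Markov chains in [16] and to informative cluster sizes in biostatistics [17]. The main difficulty is to do it without violating any of the bounds on the mixing coefficients. We also use the van Trees approach to Pinsker's bound [18] and equivalent kernels in the sense of Silverman [19].

## 2. Definitions

This section fixes notation. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $a_+=a\vee0$. The letter $C$ denotes constants that may depend on the fixed parameters, but not on $n$ or on the process.

### 2.1. Mixing Processes

Stationary processes are indexed by $\mathbb Z$. For random elements $A,B$, let $\beta(A,B)$ be the total variation distance between their joint law and the product of their laws.

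**Definition 1 (β-mixing).** *The mixing coefficients of a stationary process $Z$ are $\beta_k(Z)=\beta(Z_{\le0},Z_{\ge k})$, $k\ge1$.*

This agrees with the definition in [1]. Throughout, $\bar\beta_0,\bar\beta_1>0$ are fixed and

$$b_k=1\wedge\bar\beta_0e^{-\bar\beta_1k}.$$

By induction, the joint law of $l$ blocks at distance at least $q$ from one another is within $(l-1)\beta_q$ of the product of their laws [20].

### 2.2. Repeats

Let $\mathcal S(\rho)$ be the set of laws of stationary $\mathcal X$-valued processes with marginal $\mu$ and $\beta_k\le b_k$ for all $k\ge1$. Put $w=\rho^{\alpha-1}$ and $N=\#\{k\in\mathbb Z:X_k=X_0\}$, and define

$$D(\rho)=\sup_{\mathcal S(\rho)}\mathbb E[w(X_0)N],\qquad \kappa(\rho)=\frac{D(\rho)}{\int\rho^\alpha dx}.\tag{2}$$

For independent covariates, $N=1$ and $\mathbb E[w(X_0)N]=\int\rho^\alpha dx$.

### 2.3. Function Spaces

Let $\mathcal F$ be the Sobolev space with the Hilbert norm $J$, and let $k_x\in\mathcal F$ represent evaluation at $x$. Define the operators $T=\mathbb E[k_{X_0}\otimes k_{X_0}]$ and $T_n=\frac1n\sum_ik_{X_i}\otimes k_{X_i}$ on $\mathcal F$. We consider the estimates

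$$\tilde m_{n,\lambda}=g_\lambda(T_n)\,\frac1n\sum_{i=1}^nY_ik_{X_i},\qquad g_\lambda(t)=\frac{\varphi(t/\lambda)}t,\tag{3}$$

for two filters. The filter $\varphi_{\rm LS}(u)=u/(1+u)$ gives (1). The filter $\varphi_{\rm P}(u)=(1-u^{-1/2})_+$ is that of Pinsker and Speckman. Set

$$B_\varphi=\sup_{u\ge0}u(1-\varphi(u))^2,\qquad V_\varphi=(2\pi)^{-d}\int_{\mathbb R^d}\varphi(|\omega|^{-2s})^2d\omega .$$

Let $v_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Direct calculation gives

$$B_{\rm LS}=\tfrac14,\quad V_{\rm LS}=v_d\Gamma(1+\alpha)\Gamma(2-\alpha),\qquad B_{\rm P}=1,\quad V_{\rm P}=\frac{v_d}{(1+\alpha)(1+2\alpha)}.\tag{4}$$

For both filters the supremum defining $B_\varphi$ is attained at $u=1$.

## 3. Repeats in β-mixing Processes

In this section we study the extremal problem (2). Two lemmas are needed first.

**Lemma 1 (Number of Repeats).** *The set $\mathcal S(\rho)$ is weakly compact and the supremum in (2) is attained. Every process in $\mathcal S(\rho)$ satisfies, for $k\ge1$,*

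$$\mathbb P\{X_k=X_0\}\le b_k,\qquad \mathbb E(1-k/N)_+\le b_k .$$

*Proof.* Since $\mu$ has no atoms, independent copies of $X_{\le0}$ and $X_{\ge k}$ almost surely have no value in common. Hence

$$\mathbb P\{X_j=X_0\text{ for some }j\ge k\}\le b_k.\tag{5}$$

This gives the first inequality and shows that $\mathbb EN<\infty$.

Given $N=l$, the rank of $0$ in $\{j:X_j=X_0\}$ is uniform on $\{1,\dots,l\}$. Indeed, splitting according to the distance to the next element and using stationarity shows that consecutive ranks are equally likely. Thus $\mathbb E(1-k/N)_+$ is the probability that at least $k$ elements lie to the right of $0$, and (5) bounds it.

The space $\mathcal X^{\mathbb Z}$ is compact and total variation distance is weakly lower semicontinuous, so $\mathcal S(\rho)$ is compact. Each term of $\mathbb E[w(X_0)N]=\sum_k\mathbb E[w(X_0)\mathbb 1\{X_k=X_0\}]$ is upper semicontinuous in the law, and the series converges uniformly. So the supremum is attained. □

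The next lemma allows us to attach labels to repeated values without increasing the mixing coefficients.

**Lemma 2 (Labelling).** *Let $X$ be stationary with marginal $\mu$, and put $A=X_{\le i}$ and $B=X_{\ge i+k}$. Suppose that the conditional laws of $A'$ and $B'$ given $X$ have the form $K_1(A,\cdot)$ and $K_2(B,\cdot)$. Suppose also that $A'$ and $B'$ are conditionally independent given $X$ on the event that $A$ and $B$ have no value in common. Then $\beta(A',B')\le\beta_k(X)$.*

*Proof.* The minimum of the joint law of $(A,B)$ and the product law has mass $1-\beta_k(X)$. It is concentrated on pairs with no value in common. Its image under $K_1\otimes K_2$ is therefore dominated both by the joint law of $(A',B')$ and by the product of their laws. □

We can now state the main result of the section.

**Theorem 3 (The Price of Dependence).** *Let $\theta=e^{-\bar\beta_1}$.*

*(a) Suppose that*

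$$\frac{2\theta-1}{\theta^2}\le\bar\beta_0\le\frac2{1+\theta}\wedge\frac1{\theta(2-\theta)}.\tag{6}$$

*Then $\kappa(\rho)\ge1+2\bar\beta_0/(e^{\bar\beta_1}-1)$ for every $\rho$, with equality for $\rho\equiv1$.*

*(b) For $\rho\equiv1$ and all parameters, $\kappa\le1+2\sum_{k\ge1}b_k$. The inequality is strict if $\bar\beta_0\theta(2-\theta)>1$.*

*(c) For all parameters, $\sup_\rho\kappa(\rho)=\infty$, whereas*

$$\sup_{l\ge1}\ l\Big(1-\frac{b_l}2\Big)\Big(\frac{b_l}2\Big)^\alpha\le\sup_\rho D(\rho)\le\frac1{\bar\beta_1}\Big[(1\vee\bar\beta_0)\,e^{2\bar\beta_1}\,\Gamma\big(2+\tfrac1\alpha\big)\Big]^\alpha .$$

*Both bounds are asymptotic to $1/(e\alpha\bar\beta_1)$ as $\alpha\to0$.*

Condition (6) holds for every $\bar\beta_1$ when $\bar\beta_0=1$, and the value in (a) is then $\coth(\bar\beta_1/2)$. It also holds whenever $\bar\beta_1\ge\log2$ and $\bar\beta_0\le4/3$.

*Proof.* (b) Put $t_k=\mathbb E(1-k/N)_+$. Then $\mathbb EN=1+2\sum_{k\ge1}t_k$, and Lemma 1 gives the inequality. The sequence $(t_k)_{k\ge0}$ is convex and $t_0=1$. Since the supremum is attained, equality requires $(1,b_1,b_2,\dots)$ to be convex. This forces $b_1<1$ and $1-2b_1+b_2\ge0$, that is, $\bar\beta_0\theta(2-\theta)\le1$.

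(a) Put $u=\bar\beta_0\theta$ and $z=(\theta-u)/(1-u)$. Condition (6) says that $u<1$ and $|z|\le\theta\wedge(1-\theta)$. Let $(I_i)$ be the stationary Markov chain on $\{0,1\}$ with transition probabilities

$$\Pi(1,1)=\theta,\qquad\Pi(0,1)=\frac{u(1-\theta)}{1-u}\le1 .$$

Its stationary law has $\pi(1)=u$, and $\Pi^j(a,c)=\pi(c)+z^j(\mathbb 1\{a=c\}-\pi(c))$. Let $X_{i+1}=X_i$ if $I_i=1$, and let $X_{i+1}$ be a fresh draw from $\mu$ otherwise. The event $E_k=\{I_0=\dots=I_{k-1}=1\}$ has probability $u\theta^{k-1}=b_k$. Hence $\mathbb E[w(X_0)N]=(1+2\sum_kb_k)\int\rho^\alpha$.

To prove $\beta_k(X)\le b_k$, it suffices to show that the law of $(X_{\le0},X_{\ge k})$ restricted to $E_k^c$ is dominated by the product law. On $E_k^c$ the two halves are built from $I_{\le-1}$ and $I_{\ge k}$ with independent draws. By the Markov property, we therefore need

$$\Pi^{k+1}(a,c)-\Pi(a,1)\theta^{k-1}\Pi(1,c)\le\pi(c)\qquad(a,c\in\{0,1\}).$$

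As $|z|\le\theta$, this follows from $z^2|\mathbb 1\{a=c\}-\pi(c)|\le\Pi(a,1)\Pi(1,c)$. These four inequalities say that $z^2(1-u)$ is at most each of $\theta^2$, $\theta(1-\theta)$ and $(1-\theta)^2$, which is true. Equality for $\rho\equiv1$ follows from (b).

(c) Let $p=1/\alpha$. Since $\mathbb E[w(X_0)^{1/(1-\alpha)}]=1$, Hölder's inequality gives $\mathbb E[w(X_0)N]\le(\mathbb EN^p)^{\alpha}$. For integers $l\ge1$,

$$l^p=1+\sum_{k\ge1}d_k(1-k/l)_+,\qquad d_k=(k+1)^{p+1}-2k^{p+1}+(k-1)^{p+1},$$

and $0\le d_k\le p(p+1)(k+1)^{p-1}$. Lemma 1 and comparison with an integral give

$$\mathbb EN^p\le(1\vee\bar\beta_0)\,p(p+1)\sum_{k\ge0}(k+1)^{p-1}e^{-\bar\beta_1k}\le(1\vee\bar\beta_0)\,e^{2\bar\beta_1}\Gamma(p+2)\,\bar\beta_1^{-p}.$$

For the lower bound, fix $l$ and put $u=b_l/2$. Mark the integers independently, at the rate for which $l$ given integers contain a mark with probability $u$. Each mark carries an independent uniform point of $\mathcal X$. Let $X_i$ be the point of the latest mark in $(i-l,i]$. If there is no such mark, let $X_i$ be a fresh draw from a continuous density $\rho'$. The marginal density is $\rho=u+(1-u)\rho'$.

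For $k\ge l$ we have $\beta_k=0$. For $k<l$, resampling the marks in $(-l,0]$ produces a copy of the future that is independent of the past. It differs from the original with probability at most $2u\le b_k$. So the process belongs to $\mathcal S(\rho)$.

With probability $u(1-u)$ there is a mark in $(-l,0]$ and none in $[1,l]$. In that case $N=l$ and $X_0$ is uniform. Thus $D(\rho)\ge lu(1-u)\int\rho^{\alpha-1}$. As the support of $\rho'$ shrinks to a point, $\int\rho^{\alpha-1}\to u^{\alpha-1}$ and $\int\rho^\alpha\to u^\alpha$. This proves the lower bound on $\sup D$, and also $\sup\kappa\ge l/2$ for every $l$. The last assertion follows from the choice $l=\lceil1/(\alpha\bar\beta_1)\rceil$ and Stirling's formula. □

## 4. Analysis of the Minimax Risk

In this section we show that $D(\rho)$ determines the minimax risk. Fix $\sigma,R>0$, and let $\mathcal P$ be the class of processes that satisfy the following assumptions.

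**Assumption A1 (Exponential Mixing)** The process $((X_i,Y_i))_i$ is stationary and $\beta_k\le b_k$ for all $k\ge1$.

**Assumption A2 (Design)** The covariate $X_0$ has the continuous density $\rho>0$ on $[0,1]^d$.

**Assumption A3 (Bounded Noise)** Almost surely, $|Y_0-m(X_0)|\le\sigma$.

**Assumption A4 (Realizability)** The regression function belongs to $\mathcal F$ and $J(m)\le R$.

Two comments on these assumptions are in order.

*Remark 1.* In [1] the bound is placed on $|Y_0|$. Such a bound implies A3 for some $\sigma$. Conversely, A3 and A4 give $|Y_0|\le L:=\sigma+\sup_{J(f)\le R}\|f\|_\infty$. An exact constant can depend on which quantity is bounded, and ours refers to A3.

*Remark 2.* The density $\rho$ stays fixed as $n$ grows. Everything else about the process may depend on $n$. As in [1], the noise need not be a martingale difference sequence.

Define

$$\mathcal R=\Big(\frac{(1+\alpha)R^2}\alpha\Big)^{\frac\alpha{1+\alpha}}\Big(\frac{v_d\,\sigma^2D(\rho)}{1+2\alpha}\Big)^{\frac1{1+\alpha}},\qquad F_\alpha=\Big[\frac{(1+2\alpha)\Gamma(2+\alpha)\Gamma(2-\alpha)}{4^\alpha}\Big]^{\frac1{1+\alpha}}.$$

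**Theorem 4.** *For the class $\mathcal P$ defined by A1–A4, the following hold.*

*(a) With the infimum taken over all estimates,*

$$\lim_{n\to\infty}n^{\frac1{1+\alpha}}\inf_{\hat m_n}\sup_{\mathcal P}\mathbb E\,\mathcal L(m,\hat m_n)=\mathcal R .$$

*(b) This limit is attained by an estimate that depends on none of $s,R,\sigma,\rho,\bar\beta_0,\bar\beta_1$.*

*(c) Let $\hat m_n$ be the estimate (1) with $\lambda_n=cn^{-1/(1+\alpha)}$, truncated at $\pm L$. Then $n^{1/(1+\alpha)}\sup_{\mathcal P}\mathbb E\,\mathcal L(m,\hat m_n)$ converges for each $c>0$, and the smallest of these limits is $F_\alpha\mathcal R$.*

With $\int\rho^\alpha$ in place of $D(\rho)$, the number $\mathcal R$ is Pinsker's constant for independent data. The effective sample size is therefore $n/\kappa(\rho)$. For example, if $d=1$, the design is uniform and $\beta_k\le e^{-\bar\beta_1k}$, the minimax risk is asymptotic to

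$$\big((2s+1)R^2\big)^{\frac1{2s+1}}\Big(\frac{s\,\sigma^2\coth(\bar\beta_1/2)}{\pi(s+1)\,n}\Big)^{\frac{2s}{2s+1}} .$$

Part (c) shows that regularized least squares pays the same price for dependence as the best estimate. For $d=1$ and $s=2$ we have $F_\alpha\approx1.083$, the value known for independent data [13].

The design matters in a new way. For independent data, the uniform density is the least favourable fixed density, since $\int\rho^\alpha\le1$. By Theorem 3(b,c), this is false under mixing once $s/d$ is large.

*Proof.* The proof has the following parts:

- Modify an extremal covariate process so that its mixing bounds hold with room to spare. [Step 1]
- Attach responses whose means are proportional to the number of repeats [Step 2], and check the mixing condition [Step 3].
- Bound the Fisher information [Step 4] and apply the van Trees inequality [Step 5].
- Prove the upper bounds. [Step 6]

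The standard results that we use are stated in Lemma 7 in the appendix. Fix $\varepsilon\in(0,1)$.

**Step 1.** Take a process that attains $D(\rho)$. Cut each edge $(i,i+1)$ independently with probability $\eta>0$, and run independent copies of the process on the resulting intervals. Call the new process $X$. It is stationary with marginal $\mu$.

The presence of a cut between $0$ and $k$ affects neither the law of $X_{\le0}$ nor that of $X_{\ge k}$. If there is such a cut, the two are independent. If there is none, they arise from the past and the future of one copy by independent randomizations. Hence

$$\beta_k(X)\le(1-\eta)^kb_k .\tag{7}$$

Cutting multiplies $\mathbb E[w(X_0)\mathbb 1\{X_k=X_0\}]$ by $(1-\eta)^{|k|}$. We fix $\eta$ so small that $\mathbb E[w(X_0)N]>(1-\varepsilon)D(\rho)$.

**Step 2.** For an integer $r\ge1$, join $i$ and $j$ when $X_i=X_j$ and $|i-j|\le r$. Call the connected components *clusters*. Give a cluster $\mathcal C$ the weight $|\mathcal C|\wedge r$, and let $W_i$ be the weight of the cluster of $i$. Put $t=r^2$. We use two properties.

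(i) Two occurrences of a value lie in the same cluster exactly when the successive occurrences between them are at most $r$ apart. So the partition that the clusters induce on a half-line is determined by $X$ on that half-line.

(ii) The cluster of $i$ has a connected subset of $W_i$ elements that contains $i$ and lies in $[i-t,i+t]$. So $W_i$ is determined by $X$ on that interval.

As $r\to\infty$, $W_0$ increases to $N$. Put $\bar W(x)=\mathbb E[W_0|X_0=x]\in[1,r]$, and fix $r$ such that

$$\int\bar W\rho^\alpha dx=\mathbb E[w(X_0)W_0]>(1-\varepsilon)D(\rho).\tag{8}$$

Let $\sigma_1=(1-\varepsilon)\sigma$, and let $m$ satisfy $\|m\|_\infty<\varepsilon\sigma\wedge(\sigma_1/r)$. Given $X$, assign one response in $\{-\sigma_1,\sigma_1\}$ to each cluster, independently across clusters, so that

$$\mathbb E[Y_i|X]=\frac{W_i}{\bar W(X_i)}\,m(X_i).\tag{9}$$

The process $(X,Y)$ is stationary, has regression function $m$, and satisfies A2 and A3.

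**Step 3.** We claim that A1 holds when $\|m\|_\infty$ is small enough.

First let $k>2t$. By (i) and (ii), Lemma 2 applies with $A=X_{\le t}$, $B=X_{\ge k-t}$, $A'=(X,Y)_{\le0}$ and $B'=(X,Y)_{\ge k}$. With (7), it gives

$$\beta_k(X,Y)\le(1-\eta)^{k-2t}b_{k-2t}\le(1-\eta)^{k-2t}e^{2t\bar\beta_1}b_k .$$

This is at most $b_k$ for all $k\ge k_0$, where $k_0$ does not depend on $m$.

Now fix $k<k_0$. Define $Y^\circ$ like $Y$, except that clusters meeting $[-t,k+t]$ receive mean zero. There are at most $k_0+2t$ such clusters. So the laws of $(X,Y)$ and $(X,Y^\circ)$ differ by at most $C\|m\|_\infty$ in total variation.

A cluster that meets $(-\infty,0]$ meets $[-t,k+t]$ exactly when it meets $[-t,0]$. If it does not, its weight is determined by $X_{\le0}$, by (ii). Hence the conditional law of $Y^\circ_{\le0}$ given $X$ depends only on $X_{\le0}$. Likewise, that of $Y^\circ_{\ge k}$ depends only on $X_{\ge k}$. Lemma 2 gives $\beta\big((X,Y^\circ)_{\le0},(X,Y^\circ)_{\ge k}\big)\le\beta_k(X)$. Therefore

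$$\beta_k(X,Y)\le(1-\eta)b_k+3C\|m\|_\infty .$$

Since $b_k>0$ and only finitely many $k$ are involved, the claim follows.

**Step 4.** Reveal the whole process $X$ to the estimate. Its law does not depend on $m$. The remaining data are the responses of the clusters that meet $[1,n]$, which are independent given $X$.

Perturb $m$ in a bounded direction $e$. By (9), the cluster of $i$ contributes Fisher information at most

$$\frac{W_i^2\,e^2(X_i)/\bar W^2(X_i)}{\sigma_1^2-r^2\|m\|_\infty^2}.$$

By (ii), a cluster of weight $W$ that meets $[1,n]$ has at least $W$ elements in $[1-t,n+t]$. The total information is therefore at most

$$\frac{\sum_{i=1-t}^{n+t}\mathbb E\big[W_i\,e^2(X_i)/\bar W^2(X_i)\big]}{\sigma_1^2-r^2\|m\|_\infty^2}=\frac{(n+2t)\,\sigma_1^2}{\sigma_1^2-r^2\|m\|_\infty^2}\int\frac{e^2}\nu\,dx,\tag{10}$$

where $\nu=\sigma_1^2\bar W/\rho$. The function $\nu$ is bounded away from zero and infinity.

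**Step 5.** Let $e_j$ and $\Lambda_j$ be the eigenfunctions and eigenvalues in Lemma 7(b). Fix $A>\Lambda_1/\min\rho$ and put

$$G_A=\int\rho\nu\sum_j\Big(1-\sqrt{\Lambda_j/(A\rho)}\Big)_+dx,\qquad E_A=\int\nu\sum_j\Big(\sqrt{A\rho\Lambda_j}-\Lambda_j\Big)_+dx .$$

Divide $\mathcal X$ into cubes $Q$ of side $1/M$, where $M=\lfloor((1-\varepsilon)nR^2/E_A)^{1/(2s+d)}\rfloor$. Let $e_{Q,j}$ be $e_j$ rescaled to $Q$, normalized in $L^2(dx)$ and extended by zero. Let $\rho_Q$ be the minimum of $\rho$ on $Q$, and $\nu_Q$ the average of $\nu$ on $Q$. Define

$$a_{Q,j}=\frac{\nu_Q}n\Big(\sqrt{A\rho_Q/\Lambda_j}-1\Big)_+ .$$

This vanishes for all $j$ beyond a fixed index.

Choose a compactly supported $C^1$ density with mean $0$, variance $1$ and Fisher information at most $1+\varepsilon$. A smoothly truncated normal density, rescaled, will do. Let $\zeta_{Q,j}$ be independent with this density, and set

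$$\vartheta_{Q,j}=\sqrt{a_{Q,j}}\,\zeta_{Q,j},\qquad m_\vartheta=\sum_{Q,j}\vartheta_{Q,j}e_{Q,j}.$$

Then $\|m_\vartheta\|_\infty^2\le CM^d/n\to0$ uniformly. So for large $n$, Steps 2–4 apply to every $m_\vartheta$.

Let $Q$ be the cube containing $x$. By the Lebesgue differentiation theorem and the boundedness of $e_j$, for almost every $x$,

$$\rho_Q\to\rho(x),\qquad\nu_Q\to\nu(x),\qquad\int e_{Q,j}^2/\nu\to1/\nu(x).\tag{11}$$

We have $J^2(m_\vartheta)=\sum\vartheta_{Q,j}^2(1+M^{2s}\Lambda_j)$. By (11) and dominated convergence, its mean is $M^{2s+d}n^{-1}(E_A+o(1))\to(1-\varepsilon)R^2$. It is a sum of $O(M^d)$ independent terms of size $O(M^{-d})$. By Chebyshev's inequality, A4 holds with prior probability tending to one.

Consider any estimate $\hat m_n$, which we may assume to be square integrable. Let $\hat\vartheta_{Q,j}$ be $\int\hat m_ne_{Q,j}dx$, clipped to the smallest interval containing the support of $\vartheta_{Q,j}$. Bessel's inequality gives

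$$\mathcal L(m_\vartheta,\hat m_n)\ge\sum_{Q,j}\rho_Q(\hat\vartheta_{Q,j}-\vartheta_{Q,j})^2 .$$

The right-hand side is always at most $CM^d/n$. So the parameters that violate A4 contribute $o(M^d/n)$ to its expectation. Apply Lemma 7(a) to each coordinate with $a_{Q,j}>0$, conditionally on the others, and use (10) and (11). For large $n$, uniformly in $\hat m_n$,

$$\sup_{\mathcal P}\mathbb E\,\mathcal L(m,\hat m_n)\ge\frac1{1+\varepsilon}\sum_{Q,j}\frac{\rho_Q\,a_{Q,j}}{1+na_{Q,j}\int e_{Q,j}^2/\nu}-o\Big(\frac{M^d}n\Big)=\frac{M^d}n\Big(\frac{G_A}{1+\varepsilon}+o(1)\Big).$$

Since $d/(2s+d)=\alpha/(1+\alpha)$, the lower limit of the sequence in (a) is at least

$$\frac{G_A}{1+\varepsilon}\Big(\frac{(1-\varepsilon)R^2}{E_A}\Big)^{\frac\alpha{1+\alpha}}.\tag{12}$$

By Lemma 7(b), as $y\to\infty$,

$$\sum_j\big(1-\sqrt{\Lambda_j/y}\big)_+\sim\frac{v_d\,y^\alpha}{1+2\alpha},\qquad\sum_j\big(\sqrt{y\Lambda_j}-\Lambda_j\big)_+\sim\frac{\alpha\,v_d\,y^{1+\alpha}}{(1+\alpha)(1+2\alpha)} .$$

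Put $G=v_d\sigma_1^2\int\bar W\rho^\alpha dx/(1+2\alpha)$. Then $G_A\sim GA^\alpha$ and $E_A\sim\frac\alpha{1+\alpha}GA^{1+\alpha}$ as $A\to\infty$. Let $A\to\infty$ in (12), use (8), and then let $\varepsilon\to0$. The lower limit in (a) is at least $\mathcal R$.

**Step 6.** The following proposition is proved in the appendix.

**Proposition 5.** *Let $\varphi\in\{\varphi_{\rm LS},\varphi_{\rm P}\}$ and $\lambda_nn^{1/(1+\alpha)}\to c\in(0,\infty)$. Let $\hat m_n$ be the estimate (3) truncated at $\pm L_n$, where $L\le L_n=O(\log n)$. Then*

$$\lim_{n\to\infty}n^{\frac1{1+\alpha}}\sup_{\mathcal P}\mathbb E\,\mathcal L(m,\hat m_n)=cB_\varphi R^2+c^{-\alpha}V_\varphi\sigma^2D(\rho).$$

The minimum of this limit over $c$ is

$$(1+\alpha)\big(B_\varphi R^2/\alpha\big)^{\frac\alpha{1+\alpha}}\big(V_\varphi\sigma^2D(\rho)\big)^{\frac1{1+\alpha}}.$$

By (4), it equals $\mathcal R$ for $\varphi_{\rm P}$ and $F_\alpha\mathcal R$ for $\varphi_{\rm LS}$. This proves (a) and (c).

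For (b), use the first $n_1=n-\lfloor n/\log n\rfloor$ observations to compute (3) with $\varphi_{\rm P}$, for every integer smoothness in $(d/2,d+\log n]$ and every $\lambda\in\{1/n,2/n,\dots,1\}$. Truncate these candidates at $\pm\log n$. Let $q=\lceil\log^2n\rceil$, and select the candidate with the smallest squared error on the observations numbered $n_1+q,n_1+2q,\dots$.

The number of validation points is of order $n/\log^3n$. Up to an error $nb_q$ in total variation, they are independent of one another and of the training sample. By Lemma 7(d), for any $\delta>0$ the risk of the selected estimate is at most $1+\delta$ times that of any candidate, plus $O(n^{-1}\log^6n)$. For large $n$ the candidates include the true $s$, and the grid contains a sequence $\lambda_n$ for which $\lambda_nn_1^{1/(1+\alpha)}$ tends to the optimal $c$. Apply Proposition 5 and let $\delta\to0$. □

## 5. Conclusions

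For Sobolev regression with bounded noise and a fixed continuous positive design density, Theorem 4 shows that exponential β-mixing divides the sample size by $\kappa(\rho)$. Asymptotically, no form of dependence costs more than exact repetition of the covariates with suitably attached responses. No estimate improves on optimally tuned regularized least squares by more than the factor $F_\alpha$, whatever the mixing rate.

Some questions remain. We have a closed form for $\kappa$ only for the uniform design under (6), and Theorem 3(b) shows that the same formula cannot hold for all parameters. We have also not determined the constant when the design may change with $n$, or when the bound is placed on the response instead of the noise.

## Appendix A.

Here we prove Proposition 5 and state the results quoted from the literature. Unmarked norms and inner products are those of $\mathcal F$ and of operators on it. Put

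$$S=I+T/\lambda,\qquad P=I-S^{-1},\qquad\Phi_x=g_\lambda(T)k_x .$$

Define $\gamma$ and $\chi$ by

$$\gamma\Big(\frac u{1+u}\Big)=\frac{(1+u)\varphi(u)}u,\qquad\chi\Big(\frac u{1+u}\Big)=\sqrt{1+u}\,(1-\varphi(u)).$$

For both filters these functions extend continuously to $[0,1]$, and

$$\lambda g_\lambda(T)=S^{-1/2}\gamma(P)S^{-1/2},\qquad I-\varphi(T/\lambda)=S^{-1/2}\chi(P).\tag{A.1}$$

**Lemma 6 (Equivalent Kernel).** *For $\lambda\le1$ and all $x\in\mathcal X$,*

$$\|(T+\lambda)^{-1/2}k_x\|^2+\|\Phi_x\|_\mu^2\le C\lambda^{-\alpha}.\tag{A.2}$$

*For every interior point $x$ and every $\delta>0$, as $\lambda\to0$,*

$$\lambda^\alpha\|\Phi_x\|_\mu^2\to V_\varphi w(x),\qquad\lambda^\alpha\int_{|y-x|>\delta}\Phi_x^2(y)\,\mu(dy)\to0.\tag{A.3}$$

*Moreover, the distance from $1$ to the spectrum of $T/\lambda$ tends to zero.*

*Proof.* Let $h=\lambda^{1/(2s)}$, so that $h^d=\lambda^\alpha$. Put $\Omega_h=(\mathcal X-x)/h$ and $\rho_h(z)=\rho(x+hz)$. The substitution $y=x+hz$ turns $\langle(T+\lambda)\cdot,\cdot\rangle$ into $h^da_h$, where

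$$a_h(f,v)=\int_{\Omega_h}(\rho_h+\lambda)fv+\nabla^sf\cdot\nabla^sv .$$

Define $G_h$ and $P_h$ by $a_h(G_h,v)=v(0)$ and $a_h(P_hf,v)=\int_{\Omega_h}\rho_hfv$ for all $v$. The operator $P_h$ is $P$ in the new variable. It is self-adjoint for $a_h$, with spectrum in $[0,1]$. We have

$$\|(T+\lambda)^{-1/2}k_x\|^2=h^{-d}a_h(G_h,G_h),\qquad h^d\Phi_x(x+h\,\cdot)=\gamma(P_h)G_h .$$

Rescaling the extension operator of Lemma 7(e) shows that every $v$ with $a_h(v,v)\le1$ has an extension $\bar v$ with $\|\bar v\|_{H^s(\mathbb R^d)}\le C$. By the Sobolev embedding, $|v(0)|\le C$. So $a_h(G_h,G_h)\le C$, which gives (A.2).

Now let $x$ be interior. Define $a_0,G_0,P_0$ in the same way on $\mathbb R^d$, with the constant $\rho(x)$ in place of both $\rho_h+\lambda$ and $\rho_h$. Fix $f\in H^s(\mathbb R^d)$. The Cauchy–Schwarz inequality and dominated convergence give

$$a_h(f,v)-a_0(f,\bar v)\to0,\qquad\int_{\Omega_h}\rho_hfv-\rho(x)\int_{\mathbb R^d}f\bar v\to0,$$

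uniformly over $a_h(v,v)\le1$. Hence $G_h-G_0$ and $P_hf-P_0f$, restricted to $\Omega_h$, tend to zero in the $a_h$-norm. By induction the same holds for $P_h^jG_h-P_0^jG_0$. By polynomial approximation it holds for $\gamma(P_h)G_h-\gamma(P_0)G_0$.

The Fourier transform of $\gamma(P_0)G_0$ is $\varphi(\rho(x)|\omega|^{-2s})/\rho(x)$. Convergence to this function in $L^2$, together with Plancherel's identity, gives (A.3).

Finally, $P_0$ is the Fourier multiplier $\rho(x)/(\rho(x)+|\omega|^{2s})$, whose spectrum contains $1/2$. Its approximate eigenvectors restrict to approximate eigenvectors of $P_h$. This proves the last claim. □

*Proof of Proposition 5.* Write $\lambda=\lambda_n$, $\epsilon_i=Y_i-m(X_i)$ and $\xi=\frac1n\sum_i\epsilon_ik_{X_i}$. All error terms below are uniform over $\mathcal P$. If $u_i$ is a centered Hilbert-space-valued function of $(X_i,Y_i)$ with norm at most $K$, then

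$$|\mathbb E\langle u_0,u_k\rangle|\le2K^2b_k\qquad(k\ge1).\tag{A.4}$$

*Linearization.* Put $\Delta=(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}$ and $\bar\xi=(T+\lambda)^{-1/2}\xi$. By (A.2), $\Delta$ is an average of centered terms of Hilbert–Schmidt norm at most $C\lambda^{-\alpha}$. Similarly, $\bar\xi$ is an average of centered terms of norm at most $C\lambda^{-\alpha/2}$. In particular, (A.4) gives $\mathbb E\|\bar\xi\|^2\le C\lambda^{-\alpha}/n=O(\lambda)$.

Split the sample into $q=\lceil\log^2n\rceil$ progressions of step $q$. Compare each with an independent sample and apply Lemma 7(c). Outside an event of probability $O(n^{-2})$,

$$\|\Delta\|+\lambda^{-\alpha/2}\|\bar\xi\|\le\delta_n:=C\lambda^{-\alpha}n^{-1/2}\log^2n .\tag{A.5}$$

Since $\alpha<1$, $\delta_n$ tends to zero at a polynomial rate. We work on the event (A.5).

Let $S_n=I+T_n/\lambda=S^{1/2}(I+\Delta)S^{1/2}$, $P_n=I-S_n^{-1}$ and $U=S^{1/2}S_n^{-1/2}$. For $y\ge0$ and large $n$,

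$$(S_n+y)^{-1}-(S+y)^{-1}=(S+y)^{-1/2}H_y(S+y)^{-1/2},\qquad\|H_y\|\le2\delta_n .$$

Taking $y=0$ gives $\|P_n-P\|\le2\delta_n$. By polynomial approximation, $\gamma(P_n)-\gamma(P)$ and $\chi(P_n)-\chi(P)$ tend to zero in norm. The formula $S^{-1/2}=\pi^{-1}\int_0^\infty y^{-1/2}(S+y)^{-1}dy$ and the bound $\|S\|\le C/\lambda$ give

$$\|U-I\|\le\frac{2\delta_n}\pi\int_0^\infty\Big(\frac{\|S\|}{y(1+y)(\|S\|+y)}\Big)^{1/2}dy\le C\delta_n\log n\to0 .$$

Since $\frac1n\sum_iY_ik_{X_i}=T_nm+\xi$, the analogue of (A.1) for $T_n$ yields

$$(T+\lambda)^{1/2}(\tilde m_{n,\lambda}-m)=U\gamma(P_n)U^*\bar\xi-\sqrt\lambda\,U\chi(P_n)m.\tag{A.6}$$

Define $\ell=g_\lambda(T)\xi-(I-\varphi(T/\lambda))m$. By (A.1), $(T+\lambda)^{1/2}\ell=\gamma(P)\bar\xi-\sqrt\lambda\,\chi(P)m$. Subtracting this from (A.6), we get

$$\|\tilde m_{n,\lambda}-m-\ell\|_\mu^2\le o(1)\,\big(\|\bar\xi\|^2+\lambda R^2\big).$$

By (A.2), (A.5) and (A.6), we also have $\|\tilde m_{n,\lambda}-m\|_\infty^2\le C(\delta_n^2+\lambda^{1-\alpha})\to0$. So for large $n$ the truncation is inactive on the event (A.5). Off this event, the loss and $\|\ell\|_\mu^2$ are at most $C\lambda^{-\alpha}$, and they contribute $o(\lambda)$ in expectation. Since $\mathbb E\|\ell\|_\mu^2=O(\lambda)$ and $\mathbb E\xi=0$, we conclude that

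$$\mathbb E\,\mathcal L(m,\hat m_n)=\|(I-\varphi(T/\lambda))m\|_\mu^2+\mathbb E\Big\|\frac1n\sum_{i=1}^n\epsilon_i\Phi_{X_i}\Big\|_\mu^2+o(\lambda).\tag{A.7}$$

*Bias.* The supremum of the first term over $J(m)\le R$ is $\lambda R^2\sup u(1-\varphi(u))^2$, with $u$ ranging over the spectrum of $T/\lambda$. By Lemma 6 this is $(1+o(1))\lambda B_\varphi R^2$.

*Variance.* The second term of (A.7), multiplied by $n\lambda^\alpha$, equals

$$\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\lambda^\alpha\,\mathbb E\big[\epsilon_0\epsilon_k\langle\Phi_{X_0},\Phi_{X_k}\rangle_\mu\big].\tag{A.8}$$

By (A.2) and (A.4), the term with $k\ne0$ is at most $Cb_{|k|}$ in absolute value.

Fix $k$ and $\delta>0$. By (A.2), (A.3) and dominated convergence, restricting each $\Phi_x$ to the ball of radius $\delta$ around $x$ changes the $k$th term by $o(1)$. This bound involves only the marginal $\mu$. The $k$th term is therefore at most

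$$\sigma^2V_\varphi\,\mathbb E\Big[\sqrt{w(X_0)w(X_k)}\ \mathbb 1\{|X_0-X_k|\le2\delta\}\Big]+o(1).$$

Take any sequence of processes in $\mathcal P$. By Lemma 1, every subsequence has a further subsequence along which the covariate laws converge weakly to some $\mathbb P^*\in\mathcal S(\rho)$. The integrand above is bounded and upper semicontinuous. Let $n\to\infty$ along this subsequence, and then let $\delta\to0$. The upper limit of the $k$th term is at most $\sigma^2V_\varphi\mathbb E^*[w(X_0)\mathbb 1\{X_k=X_0\}]$. Summing over $k$ shows that the upper limit of (A.8) is at most $\sigma^2V_\varphi D(\rho)$.

For equality, let $X$ attain $D(\rho)$. Attach an independent fair sign to each distinct value of $X$, let $\epsilon_i$ be $\sigma$ times the sign attached to $X_i$, and put $Y_i=m(X_i)+\epsilon_i$. By Lemma 2 this process belongs to $\mathcal P$ for every $m$ with $J(m)\le R$. Here $\mathbb E[\epsilon_0\epsilon_k|X]=\sigma^2\mathbb 1\{X_k=X_0\}$, so (A.8) tends to $\sigma^2V_\varphi D(\rho)$. As $m$ is arbitrary, the largest bias and the largest variance occur together. Substituting them in (A.7) completes the proof. □

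**Lemma 7 (Quoted Results).**

*(a) (van Trees inequality [21].) Let a real parameter have a compactly supported $C^1$ prior density with Fisher information $I_0$. Suppose the model is smooth in the parameter and has Fisher information at most $I$. Then every estimate has Bayes squared error at least $1/(I+I_0)$.*

*(b) (Weyl's law [22].) The form $\int|\nabla^sf|^2$ on $H_0^s((0,1)^d)$ has $L^2$-orthonormal eigenfunctions $e_j$ with eigenvalues $0<\Lambda_1\le\Lambda_2\le\cdots$, and $\#\{j:\Lambda_j\le y\}\sim v_dy^\alpha$ as $y\to\infty$. Each $e_j$ is bounded, since $s>d/2$.*

*(c) (Pinelis [23].) The average of $l$ independent centered Hilbert-space-valued variables of norm at most $K$ has norm greater than $y$ with probability at most $2\exp(-ly^2/(2K^2))$.*

*(d) (Györfi et al. [24, Theorem 7.1], applied conditionally on the training sample.) Let the responses and $M$ given functions be bounded by $K$. Select the function with the smallest squared error on $l$ i.i.d. observations. For every $\delta>0$, its expected loss is at most $1+\delta$ times the smallest loss of the $M$ functions, plus $C_\delta K^2(1+\log M)/l$.*

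*(e) (Stein [25, Chapter VI].) There is a linear extension operator from the cube to $\mathbb R^d$ that is bounded both on $L^2$ and on $H^s$.*
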